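\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ux}{\underline{x}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cone}{\textrm{\ding{172}}}
\newcommand{\ctwo}{\textrm{\ding{173}}}

\title{Variance-Reduced Sliding with Perturbed Models:\\ The Oracle Complexity of Nonsmooth and Smooth Finite Sums over $\ell_p$ Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning problems minimize an average of $n$ convex losses whose regularity is Euclidean over a set, such as the $\ell_1$ ball, that is much smaller than a Euclidean ball. For a single function, the oracle complexity in this mismatched geometry was determined in 2026. We determine it for finite sums, up to logarithmic factors. Over the high-dimensional $\ell_p$ ball with $1\le p\le2$, the number of component queries needed for accuracy $\epsilon$ is $n+\epsilon^{-p}$ for nonsmooth components and $n+n^{2/(p+2)}\epsilon^{-p/(p+2)}$ for smooth ones. For every $p<2$, both bounds improve polynomially on the known ones. A single algorithm attains them and also covers H\"older gradients. On an arbitrary convex set of Gaussian width $w$, it minimizes a Lipschitz finite sum with $\tO(n+w/\epsilon)$ queries. In particular, polylogarithmically many passes over the data reach accuracy $\sqrt d/n$ on the $d$-dimensional Euclidean ball, where the stochastic subgradient method reaches $1/\sqrt n$.
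\end{abstract}

\section{Introduction}
We study the number of oracle calls needed to solve
\begin{equation}\label{problem}
f^*=\min_{x\in\C}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where $\C\subset\R^d$ is a known compact convex set and each $f_i$ is convex, and either Lipschitz or smooth in the Euclidean norm. One query returns the value and a subgradient of one component. The main example is the unit $\ell_p$ ball $B_p^d$ with $1\le p\le 2$. The case $p=1$ covers sparse regression and classification with the squared, logistic, absolute or hinge loss.

Two kinds of structure can make (\ref{problem}) easier. The first is the sum. For smooth components, accelerated variance reduction needs $\tO(n+\sqrt{n/\epsilon})$ queries \citep{katyusha,varag}, which is optimal on high-dimensional Euclidean balls \citep{ws}. The ARCS algorithm of \citet{arcs} attains this bound without projections, by combining three ingredients. Stored linearizations act as control variates, with an error bounded through a Bregman divergence. The momentum is anchored at a snapshot $\tx$. All work on $\C$ is moved into a sliding subproblem that makes no gradient queries. These bounds see $\C$ only through Euclidean distances.

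The second kind of structure is the shape of $\C$. \citet{guzman} asked for the complexity of minimizing one function when the norm of the domain differs from the norm of smoothness. This question was recently answered \citep{mbgm,loginov}. Over $B_p^d$, a nonsmooth function needs about $\epsilon^{-p}$ queries and a smooth one about $\epsilon^{-p/(p+2)}$. The algorithms are level methods built from cuts of the whole objective, so on (\ref{problem}) every step costs $n$ queries.

To our knowledge, the complexity of (\ref{problem}) over $B_p^d$ has remained open for every $p<2$. One cannot simply give a level method sampled subgradients. With a generic stochastic oracle, $\epsilon^{-2}$ samples are needed even in dimension one, so the gain from the geometry is lost. Moreover, for nonsmooth components the variance of the usual control-variate estimator need not decay near the optimum.

We settle this problem with the Perturbed Variance-reduced Sliding (PVS) algorithm. It keeps the three ingredients of ARCS and changes the sliding subproblem, which now minimizes a randomly perturbed cutting-plane model. The perturbation includes a random weight between each component's model and its control variate. This weight allows a cut of a \emph{single} component to make provable progress.

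\begin{table}[t]
\centering
\caption{Component queries over $B_p^d$, $1\le p\le2$, with $L=1$. The first row requires bounded subgradients. The nonsmooth class in the last two rows allows arbitrary linear terms. $\tO$ hides factors polylogarithmic in $d$ and $1/\epsilon$.}\label{table}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
Algorithm & Nonsmooth & Smooth\\\hline
Stochastic subgradient \citep{ny} & $\mathcal O(\epsilon^{-2})$ & --\\
Katyusha, Varag, ARCS & -- & $\tO(n+\sqrt{n/\epsilon})$\\
Level methods \citep[see][]{mbgm} & $\tO(n\epsilon^{-p})$ & $\tO(n\epsilon^{-\frac p{p+2}})$\\\hline
\textbf{PVS} (Corollary \ref{cor:upper}) & $\tO(n+\epsilon^{-p})$ & $\tO(n+n^{\frac2{p+2}}\epsilon^{-\frac p{p+2}})$\\
\textbf{Lower bound} (Corollary \ref{cor:tight}) & $\Omega(n+\epsilon^{-p})$ & $\Omega(n+n^{\frac2{p+2}}\epsilon^{-\frac p{p+2}})$\\\hline
\end{tabular}
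\end{table}

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We determine, up to logarithmic factors, the randomized complexity of nonsmooth and smooth finite sums over high-dimensional $B_p^d$, for all $n$, all $\epsilon$ and all $1\le p\le2$ (Table \ref{table}).
\item We show that subgradients suffice for variance reduction on nonsmooth sums. On any convex set of Gaussian width $w$, the cost is $\tO(n+w/\epsilon)$.
\item We cover $\nu$-H\"older gradients with the same proof. The bound is tight if $1+\nu\le p$, and otherwise whenever it amounts to at most $n$ passes over the data.
\end{itemize}

\section{Related Works}
\textbf{Finite-Sum Optimization.} Snapshots were introduced by \citet{svrg}, snapshot-anchored momentum by \citet{katyusha}, and conditional gradient sliding by \citet{cgs}. \citet{arcs} joined sliding to the scheme of \citet{varag}. We update one control variate at a time, as dual coordinate methods do \citep{sdca,rpdg}. For $p=2$, our H\"older bound agrees with that of \citet{rjs}. For smooth components, our exponent is the one suggested by applying a single-function method to a Moreau envelope, as in Catalyst \citep{catalyst}. That reduction relies on smoothness to solve its subproblems. For Lipschitz sums on the $d$-dimensional Euclidean ball, the stochastic subgradient and cutting-plane methods give $\tO(\min\{\epsilon^{-2},nd\})$ \citep{ny}. Our lower bounds adapt known constructions: the smoothed maximum of \citet{gn}, the direct sums of \citet{ws}, and the randomly assigned chain of \citet{cjjs}.

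\noindent\textbf{Mismatched Geometry and Perturbation.} The closest works are \citet{mbgm} and \citet{loginov}. The former also describes the preceding solution of the nonsmooth case. Both bound the movement of a point selected from nested convex sets, an approach that goes back to the Steiner point analysis of \citet{bklls}. Our mean perturbed minimizer is a relative of the functional Steiner point \citep{sellke} and of the perturbed leader \citep{kv}. Its stability under a change of measure is used as in \citet{abernethy}. Keeping one cutting-plane model per component is common in bundle methods \citep{bundle}. The new elements here are the random component weights and the resulting single-component progress bound, Lemma \ref{lem:component}.

\section{Preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla f_i(x)$ is any subgradient, and $t_\pm=\max\{\pm t,0\}$. The \emph{cut} of $f_i$ at $z$ is the affine function $f_i(z)+\langle\nabla f_i(z),\cdot-z\rangle$.

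\begin{definition}
Let $\nu\in[0,1]$.
\begin{itemize}
\item A convex $h:\R^d\to\R$ is $(L,\nu)$-smooth if $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|^\nu$ for all $x,y$ and all choices of subgradients. For $\nu=0$ the right side is $L$.
\item The Gaussian width of a compact set $W$ is $w(W)=\E\max_{y\in W}\langle u,y\rangle$, where $u\sim N(0,I_d)$.
\end{itemize}
\end{definition}
We call $\nu=1$ the smooth case and $\nu=0$ the nonsmooth case. The latter contains all $(L/2)$-Lipschitz convex functions. We write
\[
\kappa=1+\nu,\qquad \rho=\nu+\kappa/p\in[1/2,3],\qquad n_*=n^{\min\{1,\kappa/p\}}.
\]

\subsection{Assumptions}
\begin{assum}\label{a1}
Every $f_i$ is convex and $(L,\nu)$-smooth on $\R^d$.
\end{assum}
\begin{assum}\label{a2}
There are $p\in[1,2]$, $R>0$ and compact convex sets $W_0,\dots,W_{H-1}$ such that $\C\subset\sum_jW_j$ and
\[
w(W_j)\le w_j:=R\,2^{j(1-1/p)},\qquad \max_{y\in W_j}\|y\|\le r_j:=R\,2^{j(1/2-1/p)}.
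\]
\end{assum}
We use two instances of Assumption \ref{a2}.
\begin{itemize}
\item Any $\C$, translated to contain $0$, satisfies it with $H=1$, $p=1$ and $R=\sqrt{2\pi}\,w(\C)$. Indeed, $w(\C)\ge\E\langle u,x\rangle_+=\|x\|/\sqrt{2\pi}$ for $x\in\C$.
\item The ball $B_p^d$ satisfies it with $H=\lfloor\log_2d\rfloor+1$ and $R=\sqrt{2\ln(2d)}$. Sort the coordinates of $x\in B_p^d$ by decreasing magnitude. Those of ranks $2^j,\dots,2^{j+1}-1$ have magnitude at most $2^{-j/p}$. They therefore form a vector in $W_j=2^{j(1-1/p)}B_1^d\cap2^{j(1/2-1/p)}B_2^d$, and $w(B_1^d)\le R$.
\end{itemize}

\subsection{Oracles}
A query is a pair $(i,x)$ with $x\in\C$, and its answer is $(f_i(x),\nabla f_i(x))$. The \emph{query complexity} is the least $G$ such that some randomized algorithm with at most $G$ queries finds, on every instance and with probability at least $2/3$, a point $x\in\C$ with $f(x)-f^*\le\epsilon$. As usual in this model, only queries are counted. The minimizers and expectations of explicitly known functions below are taken to be computed exactly.

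\subsection{Perturbed Models}
For each $i$ we store a model $m_i$, which is a maximum of cuts of $f_i$ at points of $\C$. We also store a control variate $\ell_i$, which is a convex combination of these cuts. Thus $\ell_i\le m_i\le f_i$ on $\R^d$. Let $m$ and $\ell$ denote their averages over $i$.

Fix $\eta>0$, $\alpha\in(0,1/2]$ and $V\ge2$, and put $\beta=\alpha/(1-\alpha)$. Draw independently $u_0,\dots,u_{H-1}\sim N(0,I_d)$ and weights $\omega_1,\dots,\omega_n$ with density proportional to $e^{40V\omega}$ on $[\frac1{40},\frac1{20}]$. For $y\in\prod_jW_j$ write $x(y)=\sum_jy_j$. On the compact convex set $\{y:x(y)\in\C\}$ define
\begin{align}
\Omega_u(y)&=\frac1{8H}\sum_j\Big(\frac{\langle u_j,y_j\rangle}{w_j}+\frac{\|y_j\|^2}{r_j^2}-1\Big),\nonumber\\
J_{u,\omega}(y)&=\frac1n\sum_{i=1}^n\big[(1-\beta\omega_i)m_i+\beta\omega_i\ell_i\big](x(y))+\eta\,\Omega_u(y).\label{model}
\end{align}
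The function $J_{u,\omega}$ is strongly convex. Let $X=X(u,\omega)\in\C$ be the image under $x(\cdot)$ of its minimizer. With $\lambda=\E\omega_1\le\frac1{20}$ and a snapshot $\tx\in\C$, set
\begin{equation}\label{gap}
\Psi=\E\min_yJ_{u,\omega}(y),\qquad \Gamma=f(\tx)+\lambda\,(f-\ell)(\tx)-\Psi .
\end{equation}
Once $f(\tx)$ is known, computing $\E X$ and $\Gamma$ requires no queries. Lemma \ref{lem:certificate} shows that $\Gamma\ge f(\tx)-f^*$.

\section{Algorithms and Analyses}
Algorithm \ref{algo} describes PVS. Each epoch halves the upper bound on the certificate $\Gamma$. An iteration proposes a change either to the snapshot or to one component, and keeps the change if $\Gamma$ decreases.

\begin{algorithm}[ht]
\caption{Perturbed Variance-reduced Sliding (PVS)}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\C$, $V$, $S$, $\{\eta_s\}$, $\{\alpha_s\}$
\STATE For every $i$, let $m_i=\ell_i$ be the cut of $f_i$ at $x^0$.
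\STATE Choose $\tx\in\arg\min_\C\ell$ and evaluate $f(\tx)$.
\FOR{$s=1,\dots,S$}
\STATE Use $(\eta,\alpha)=(\eta_s,\alpha_s)$ in (\ref{model}) and (\ref{gap}).
\WHILE{$\Gamma>\eta$}
\STATE Compute $\bar x=\E X$ and $\ux=(1-\alpha)\tx+\alpha\bar x$. \hfill\textit{// sliding step, no queries}
\STATE Draw $i$ uniformly from $\{0,1,\dots,n\}$.
\IF{$i=0$}
\STATE Evaluate $f(\ux)$ and propose $\tx\leftarrow\ux$. \hfill\textit{// $n$ queries}
\ELSE
\STATE Let $c_i$ be the cut of $f_i$ at $\ux$. \hfill\textit{// one query}
\STATE Put $A_i=(f_i-\ell_i)(\ux)/\alpha$ and $\gamma=\frac1{32V}\cdot\frac{n\eta}{\max\{A_i,n\eta\}}$.
\STATE Propose $m_i\leftarrow\max\{m_i,c_i\}$ and $\ell_i\leftarrow(1-\gamma)\ell_i+\gamma c_i$.
\ENDIF
\STATE Accept the proposal if and only if it decreases $\Gamma$.
\ENDWHILE
\ENDFOR
\STATE \textbf{Output} $\tx$.
\end{algorithmic}
\end{algorithm}

The analysis rests on a dichotomy. Either moving the snapshot decreases $\Gamma$ by order $\alpha\eta$, or updating a random component decreases it by order $\alpha\eta/(nV)$ on average. Both give nearly the same progress per query. The proofs are in the appendix.

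\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{a1} and \ref{a2} hold, and put $\bar R=H^{3/2}R$ and $Q=L\bar R^\kappa/\epsilon$. Let $S$ be the least positive integer with $2^{S-1}\ge8Q$, and set
\[
V=c_0\ln(2+Q),\qquad \eta_s=2^{S-s}\epsilon,\qquad \alpha_s=\min\Big\{\frac12,\Big(\frac{n_*\eta_s}{L\bar R^\kappa}\Big)^{1/\rho}\Big\},
\]
where $c_0$ is a sufficiently large absolute constant. Then PVS terminates almost surely, its output satisfies $f(\tx)-f^*\le\epsilon$, and its expected number of queries is
\[
\mathcal O\Big(n\log^2(2+Q)+n\,(Q/n_*)^{1/\rho}\log(2+Q)\Big).
\]
\end{theorem}

Markov's inequality and the two instances of Assumption \ref{a2} give the following bounds.

\begin{corollary}\label{cor:upper}
Under Assumption \ref{a1}, the query complexity is bounded as follows.
\begin{itemize}
\item For $\C=B_p^d$, it is $\tO\big(n+n\,(L/(n_*\epsilon))^{1/\rho}\big)$. The cases $\nu=0$ and $\nu=1$ are those of Table \ref{table}.
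\item For any $\C$ of Gaussian width $w$, it is
\[
\tO\Big(n+\frac{Lw}\epsilon\Big)\quad\text{if }\nu=0,\qquad \tO\Big(n+\Big(\frac{n^2Lw^2}\epsilon\Big)^{1/3}\Big)\quad\text{if }\nu=1,
\]
where the hidden factors are polylogarithmic in $Lw^\kappa/\epsilon$.
\end{itemize}
\end{corollary}

For example, take Lipschitz losses on the $\ell_1$ ball and $\epsilon=1/n$. Both earlier nonsmooth methods in Table \ref{table} use about $n^2$ queries, and PVS uses $\tO(n)$. For smooth losses and $\epsilon=n^{-3}$, the count falls from $n^2$ to $n^{5/3}$. The second part of the corollary applies to the nuclear-norm ball of $k\times k$ matrices with $w\le2\sqrt k$, and to the Euclidean ball with $w\le\sqrt d$. We now turn to lower bounds.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,c_1>0$ with the following property. Let $L=1$, $G\ge n$ and $N=G/n$, and fix a randomized algorithm with at most $G$ queries and output $\hat x$. In each case below, some instance satisfying Assumption \ref{a1} makes the inequality hold with probability at least $1/2$.
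\begin{itemize}
\item If $\C=B_p^d$ and $d\ge c_1G^6$, then
\[
f(\hat x)-f^*\ge c\,N^{-\rho}\max\Big\{n^{-\kappa/p},\ n^{-1}\min\{1,n/N\}^{(1-\nu)/2}\Big\}.
\]
\item If $\C=B_2^d$, $\nu=0$ and $c_1N^3\ln(2G)\le d\le n$, then, with $1$-Lipschitz components,
\[
f(\hat x)-f^*\ge\frac{c\sqrt d}{nN^2\sqrt{\ln(2G)}}.
\]
\end{itemize}
In addition, the query complexity on $B_p^d$ is at least $n/4$ for all $\nu$, $d$ and $\epsilon$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $L=1$, $N_*=(n_*\epsilon)^{-1/\rho}$ and $d\ge c_1(n+nN_*)^6$. Suppose that $\nu\in\{0,1\}$, or $1+\nu\le p$, or $N_*\le n$. Then the query complexity on $B_p^d$ is $\Omega(n+nN_*)$ and $\tO(n+nN_*)$.
\end{corollary}

To obtain the lower bound, take $N$ to be a small constant multiple of $N_*$ in Theorem \ref{thm:lower}, or use the bound $n/4$ if $N_*$ is bounded. The required dimension is polynomial, so the factors of $\log d$ in the upper bound are harmless. On the Euclidean ball, Corollary \ref{cor:upper} and the second part of Theorem \ref{thm:lower} show that the best accuracy attainable in polylogarithmically many passes is $\sqrt d/n$, up to logarithms, for $\mathrm{polylog}(n)\le d\le n$.

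\section{Conclusion}
Carrying the variance-reduced sliding scheme over to perturbed cutting-plane models determines the query complexity of nonsmooth and smooth finite sums over $\ell_p$ balls, $1\le p\le2$, up to logarithmic factors. For intermediate H\"older exponents, our bounds leave a gap when $p<1+\nu<2$ and more than $n$ passes are used. The results concern oracle calls only. We have neither bounded the arithmetic cost of the sliding step nor tested it experimentally.

\appendix
\section{Fundamental Lemmas}
We use the assumptions and parameters of Theorem \ref{thm:upper}. Assumption \ref{a2} gives
\begin{equation}\label{omega}
\E\,\Omega_u(y)\le0\quad\text{for every fixed }y,\qquad \E\min_y\Omega_u(y)\ge-\tfrac14 .
\end{equation}
It also gives $\|x\|\le\bar R$ on $\C$. A cut $c$ of $f_i$ at $z\in\C$ therefore satisfies
\begin{equation}\label{range}
0\le(f_i-c)(x)\le L\|x-z\|^\kappa\le4L\bar R^\kappa\qquad(x\in\C).
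\end{equation}
Hence $f_i-m_i$ and $f_i-\ell_i$ also take values in $[0,4L\bar R^\kappa]$ on $\C$.

\begin{lemma}\label{lem:certificate}
We always have $\Gamma\ge f(\tx)-f^*$, and epoch $s$ starts with $\Gamma\le2\eta_s$.
\end{lemma}
\begin{proof}
Evaluate $J_{u,\omega}$ at a fixed $y$ for which $x(y)$ minimizes $f$. By (\ref{omega}), $\Psi\le f^*$, which proves the first claim.

Initially $m_i=\ell_i$ and $\tx$ minimizes $\ell$, so $\Psi\ge\ell(\tx)-\eta_1/4$. By (\ref{range}), $\Gamma\le8L\bar R^\kappa+\eta_1/4\le2\eta_1$.

Epoch $s-1$ ends with $\Gamma\le\eta_{s-1}=2\eta_s$, so it remains to check that lowering $\beta$ and $\eta$ cannot lower $\Psi$. For $\beta$, this follows from $\ell_i\le m_i$. As a function of $\eta\ge0$, $\Psi$ is concave. Also $\Psi(\eta)\le\Psi(0)$ by (\ref{omega}), because a minimizer for $\eta=0$ can be chosen independently of $u$. Thus $\Psi$ is nonincreasing in $\eta$.
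\end{proof}

Fix one iteration. For an affine $c\le f_i$, define its downward shift $\hat c=c-\beta^{-1}(f_i-c)(\tx)\le c$. Since $\alpha/\beta=1-\alpha$,
\begin{equation}\label{shift}
\alpha\,\hat c(\bar x)=c(\ux)-(1-\alpha)f_i(\tx).
\end{equation}
Let $\hat J_{u,\omega}$ be (\ref{model}) with every $\ell_i$ replaced by $\hat\ell_i$. It differs from $J_{u,\omega}$ by the constant $-\frac1n\sum_i\omega_i(f_i-\ell_i)(\tx)$. So it has the same minimizer, and
\begin{equation}\label{gap2}
\Gamma=f(\tx)-\E\min\hat J_{u,\omega}.
\end{equation}
For every $i$, let $c_i$ and $A_i\ge0$ be as in Algorithm \ref{algo}, and put $Z_i=\E(m_i-\hat\ell_i)(X)\ge0$. By (\ref{shift}) and $\bar x=\E X$,
\begin{equation}\label{AZ}
A_i=(\hat c_i-\hat\ell_i)(\bar x),\qquad \E(\hat c_i-m_i)(X)=A_i-Z_i .
\end{equation}
Define the set of useful components by
\[
\mathcal I=\{i:\ Z_i\le\tfrac98A_i\ \text{ and }\ A_i\ge\eta/8\}.
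\]

\begin{lemma}\label{lem:snapshot}
If $\Gamma>\eta$ and $\sum_{i\in\mathcal I}A_i\le n\eta/8$, then replacing $\tx$ by $\ux$ decreases $\Gamma$ by at least $\alpha\eta/4$.
\end{lemma}
\begin{proof}
Let $A$ and $Z$ be the averages of the $A_i$ and the $Z_i$. Since $\beta\omega_i\le\frac1{20}$, (\ref{omega}) gives
\begin{equation}\label{minJ}
\E\min\hat J_{u,\omega}\ge\E m(X)-Z/20-\eta/4 .
\end{equation}
Let $\Gamma'$ be the certificate after the replacement. As $\Psi$ does not depend on the snapshot,
\begin{align*}
\Gamma-\Gamma'&=f(\tx)-f(\ux)+\lambda(f-\ell)(\tx)-\lambda\alpha A\\
&\overset{\cone}{\ge}\alpha\big[f(\tx)-\E m(X)-(A-Z)-A/20\big]\\
&\overset{\ctwo}{\ge}\alpha\Big[\Gamma-\frac\eta4-\frac1n\sum_i\Big(\frac{21}{20}A_i-\frac{19}{20}Z_i\Big)\Big].
\end{align*}
Step \ding{172} uses (\ref{shift}) for the cuts $c_i$, together with (\ref{AZ}) and $\ell\le f$. Step \ding{173} uses (\ref{gap2}) and (\ref{minJ}). A summand is nonpositive if $Z_i>\frac98A_i$, at most $\eta/4$ if $A_i<\eta/8$, and at most $2A_i$ if $i\in\mathcal I$. The last bracket is therefore at least $\eta-3\eta/4$.
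\end{proof}

\begin{lemma}\label{lem:component}
For $i\in\mathcal I$, the proposed update of $(m_i,\ell_i)$ decreases $\Gamma$ by at least
\[
\frac{\alpha\min\{A_i,n\eta\}}{2^{16}\,Vn}.
\]
\end{lemma}
\begin{proof}
Put $\phi=m_i-\hat\ell_i\ge0$ and $\psi=\hat c_i-m_i$. Their sum is affine, with gradient $g=\nabla c_i-\nabla\ell_i$. By (\ref{range}), both $\phi$ and $|\psi|$ are at most $\Lambda=4L\bar R^\kappa/\alpha$ on $\C$. Since $\Lambda/\eta\le4Q\max\{2,Q^2\}$, a large enough $c_0$ ensures
\begin{equation}\label{V}
V\ge2^{14},\qquad 37\Lambda e^{-V}\le\eta/512\le A_i/64 .
\end{equation}
Set
\[
b=\frac{\gamma\beta}{40},\qquad A'=\min\{A_i,n\eta\},\qquad M=\max\{1,A'/\eta\}\in[1,n],\qquad k=\frac n{\alpha M}.
\]
Then $\gamma\beta\omega_i\in[b,2b]$, $bA_i=\beta A'/(1280V)$ and $M\eta\le8A'$.

\smallskip\noindent\textbf{Step 1: two minorants of the new model.} Let $\hat J'_{u,\omega}$ be the function $\hat J_{u,\omega}$ after the update. The new model $m_i'$ dominates both $m_i$ and $\hat c_i$, and $\hat\ell_i'=\hat\ell_i+\gamma(\phi+\psi)$. Let $a\in\{0,16b\}$, so that $a\le1-\beta\omega_i$. With $\phi$ and $\psi$ evaluated at $x(y)$,
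\[
\hat J'_{u,\omega}\ \ge\ K_a:=\hat J_{u,\omega}+\frac{\gamma\beta\omega_i}n(\phi+\psi)+\frac an\psi .
\]
Write $a\psi=a(\phi+\psi)-a\phi$, and let $\omega^a$ be $\omega$ with its $i$-th entry increased by $a/\beta$. Then
\begin{equation}\label{K}
K_a(y)=\hat J_{u,\omega^a}(y)+\sum_j\langle\xi,y_j\rangle+\mathrm{const},\qquad \xi=\frac{\gamma\beta\omega_i+a}n\,g .
\end{equation}

\smallskip\noindent\textbf{Step 2: the linear term is small.} Lemma \ref{lem:self} gives $\|g\|\le2L^{1/\kappa}(\alpha A_i)^{\nu/\kappa}$. Considering the cases $A_i\le n\eta$ and $A_i>n\eta$ in the definition of $\gamma$, we get $\gamma\|g\|\le L^{1/\kappa}(\alpha M\eta)^{\nu/\kappa}/(16V)$. Since $18b\le\alpha\gamma$,
\begin{equation}\label{xi}
\|\xi\|\le\frac{\alpha\gamma\|g\|}n\le\frac\eta{16Vk}\Big(\frac{L\alpha^\nu}{M\eta}\Big)^{1/\kappa}\overset{\cone}{\le}\frac{\eta\,k^{1/p-1}}{16V\bar R}.
\end{equation}
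Step \ding{172} is equivalent to $L\bar R^\kappa\alpha^\rho\le\eta M(n/M)^{\kappa/p}$. This holds by the choice of $\alpha$, because $M(n/M)^{\kappa/p}\ge n_*$ for $M\in[1,n]$.

\smallskip\noindent\textbf{Step 3: absorbing the linear term.} Define $v^a_j=8Hw_j\xi/\eta$ if $2^j\le k$, and $v_j^a=0$ otherwise. The vector $v^a$ depends on $\omega$ but not on $u$, and (\ref{xi}) gives
\[
\|v^a\|\le8\bar R\,k^{1-1/p}\|\xi\|/\eta\le1/(2V).
\]
Equation (\ref{K}) becomes
\[
K_a(y)=\hat J_{u+v^a,\omega^a}(y)+\sum_{j:\,2^j>k}\langle\xi,y_j\rangle+\mathrm{const}.
\]
Let $y^a$ minimize $\hat J_{u+v^a,\omega^a}$, and put $X^a=x(y^a)=X(u+v^a,\omega^a)$. This function is convex plus $\sum_j\frac{\mu_j}2\|y_j\|^2$, with $\mu_j=\eta/(4Hr_j^2)$. It therefore exceeds its minimum by at least $\sum_j\frac{\mu_j}2\|y_j-y_j^a\|^2$. Completing the squares and using (\ref{xi}),
\[
K_a(y^a)-\min K_a\le\sum_{j:\,2^j>k}\frac{\|\xi\|^2}{2\mu_j}\le\frac{2H^2R^2k^{1-2/p}\|\xi\|^2}\eta\le\frac\eta{128V^2k}=:\zeta .
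\]
Consequently,
\begin{align*}
\min K_0&\ge\min\hat J_{u,\omega}+\frac{\gamma\beta\omega_i}n(\phi+\psi)(X^0)-\zeta,\\
\min K_{16b}&\ge\min K_0+\frac{16b}n\psi(X^{16b})-\zeta .
\end{align*}
Now $\min\hat J'_{u,\omega}$ is at least the larger of $\min K_0$ and $\min K_{16b}$. Hence, for every $(u,\omega)$,
\begin{equation}\label{pointwise}
\min\hat J'_{u,\omega}-\min\hat J_{u,\omega}\ge\frac bn\big[\phi(X^0)-2\psi_-(X^0)+16\psi_+(X^{16b})\big]-2\zeta .
\end{equation}

\smallskip\noindent\textbf{Step 4: change of measure.} Apply Lemma \ref{lem:measure} to $u$, conditionally on $\omega$. For the third term, apply it once more to $\omega_i$, whose shift is $16b/\beta\le1/(80V)$. This gives
\begin{align*}
\E\phi(X^0)&\ge\tfrac12Z_i-\Lambda e^{-V},\\
\E\psi_-(X^0)&\le2\,\E\psi_-(X)+2\Lambda e^{-V},\\
\E\psi_+(X^{16b})&\ge\tfrac14\E\psi_+(X)-2\Lambda e^{-V}.
\end{align*}
By (\ref{gap2}) and (\ref{pointwise}), the decrease of $\Gamma$ is at least
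\begin{align*}
\frac bn\Big[\frac{Z_i}2+4\,\E\psi(X)-37\Lambda e^{-V}\Big]-2\zeta
&\overset{\cone}{\ge}\frac bn\Big[4A_i-\frac72Z_i-\frac{A_i}{64}\Big]-2\zeta\\
&\overset{\ctwo}{\ge}\frac{3bA_i}{64n}-2\zeta .
\end{align*}
Step \ding{172} uses (\ref{AZ}) and (\ref{V}), and step \ding{173} uses $Z_i\le\frac98A_i$. Finally, since $V\ge2^{14}$,
\[
2\zeta=\frac{\alpha M\eta}{64V^2n}\le\frac{\alpha A'}{8V^2n}\le\frac{bA_i}{64n}.
\]
The decrease is thus at least $bA_i/(32n)\ge\alpha A'/(40960\,Vn)$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
Consider an iteration of epoch $s$ and condition on the past. If $\sum_{i\in\mathcal I}A_i\le n\eta_s/8$, Lemma \ref{lem:snapshot} applies to the draw $i=0$. Otherwise $\sum_{i\in\mathcal I}\min\{A_i,n\eta_s\}\ge n\eta_s/8$, and Lemma \ref{lem:component} applies to every draw in $\mathcal I$. No draw increases $\Gamma$. In both cases, the conditional expected decrease of $\Gamma$ is at least
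\[
\frac{\alpha_s\eta_s}{2^{19}V(n+1)} .
\]
By Lemma \ref{lem:certificate}, the total decrease during the epoch is at most $2\eta_s$. Summing over iterations, the expected length of the epoch is at most $2^{20}V(n+1)/\alpha_s$.

An iteration makes $2n/(n+1)<2$ queries in conditional expectation, and the initialization makes $2n$. Since $\rho\le3$,
\[
\sum_{s=1}^S\frac1{\alpha_s}\le2S+\Big(\frac Q{n_*}\Big)^{1/\rho}\sum_{j\ge0}2^{-j/3}.
\]
This proves the query bound and almost sure termination. At the end, $f(\tx)-f^*\le\Gamma\le\eta_S=\epsilon$. \qed

\section{Proof of Theorem \ref{thm:lower}}
We use random instances, so by averaging it suffices to treat deterministic algorithms. In this section, $c$ denotes positive absolute constants.

Both constructions use independent random directions $a$ and a threshold $\delta>0$ such that
\begin{equation}\label{hide}
\sum_a\Pr\big(|\langle a,x\rangle|\ge\delta\big)\le\frac1{8(G+1)}\qquad\text{for each fixed }x\text{ with }\|x\|\le1 .
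\end{equation}
One choice is \emph{coordinate directions}. Each $a$ is a uniformly random standard basis vector from its own block of $\lceil8(G+1)/\delta^2\rceil$ coordinates. Then (\ref{hide}) holds because at most $\delta^{-2}$ coordinates of $x$ have magnitude at least $\delta$.

We first run the algorithm against a censored oracle, which reveals directions one at a time and whose answers involve only revealed directions. Unrevealed directions are independent of the history. By (\ref{hide}), with probability at least $7/8$, every query point and the output satisfy $|\langle a,x\rangle|<\delta$ for all directions $a$ that are unrevealed when the point is chosen. Call this event $\mathcal E$. We will check that on $\mathcal E$ the censored answers are the true ones, so the two runs coincide.

\medskip\noindent\textbf{Separate chains.} Put $T=\lceil2N\rceil$, $\Delta=(nT)^{-1/p}$ and $\delta=\Delta/(24T)$. Take coordinate directions $a_{ij}$ for $i\le n$ and $j\le T$. They need $\mathcal O(G^6)$ coordinates. For $z\in\R^{T+1}$, define
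\[
F(z)=\max\Big\{\langle\pi,z\rangle-\frac\delta2\|\pi\|^2:\ \pi\ge0,\ \sum_j\pi_j=1\Big\}.
\]
Then $\max_jz_j-\delta/2\le F(z)\le\max_jz_j$ and $\|\nabla F(z)-\nabla F(z')\|\le\min\{2,\|z-z'\|/\delta\}$. The maximizer has the form $\pi_j=(z_j-\tau)_+/\delta$, so entries more than $\delta$ below the largest receive zero weight. The functions
\[
f_i(x)=\frac{\delta^\nu}2F\big(-\Delta,\ \langle a_{i1},x\rangle-4\delta,\ \dots,\ \langle a_{iT},x\rangle-4T\delta\big)
\]
are convex and $(1,\nu)$-smooth.

On the $j$-th query to $f_i$, for $j\le T$, the censored oracle reveals $a_{ij}$ and answers with all later entries deleted. On $\mathcal E$, those entries lie more than $2\delta$ below the entry containing $a_{ij}$, throughout a neighborhood of the query point. So the answer is correct.

At most $G/T\le n/2$ components receive $T$ or more queries. At the output, $F\ge-\Delta-\delta/2$ for these components. On $\mathcal E$, $F\ge-(4T+2)\delta$ for the others, because $a_{iT}$ is unrevealed. The average is at least $-3\Delta/4$. At the point $-\Delta\sum_{i,j}a_{ij}\in B_p^d$, every component has $F\le-\Delta$. Hence, with probability at least $7/8$,
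\begin{equation}\label{lb1}
f(\hat x)-f^*\ge\delta^\nu\Delta/8\ge c\,n^{-\kappa/p}N^{-\rho}.
\end{equation}

\medskip\noindent\textbf{Chains with hidden owners.} Let $1\le K\le n$, $T=\lceil256N\rceil$, $\Delta>0$ and $\delta=\Delta/(6T)$. Take directions $a_{kj}$, for $k\le K$ and $j\le T$, that satisfy (\ref{hide}). Suppose that the following holds with probability at least $7/8$:
\begin{itemize}
\item[$(*)$] The matrix with rows $a_{kj}$ has norm at most $2$, and some $x^*\in\C$ has $\langle a_{kj},x^*\rangle=\Delta$ for all $k,j$.
\end{itemize}
Set $z_{k0}(x)=\Delta$, $z_{kj}(x)=\langle a_{kj},x\rangle$ and $h(t)=(t-2\delta)_+^\kappa/\kappa$. Link $(k,j)$ is the function $h(z_{k,j-1}-z_{kj})$.

Form $K$ disjoint groups of $n'=\lfloor n/K\rfloor\ge n/(2K)$ components, and put $B=\lceil2T/n'\rceil$. In increasing order of $j$, and independently of the directions, give link $(k,j)$ to a uniformly random member of group $k$ that so far owns fewer than $B$ links. At least $n'/2$ members are always eligible. Let $f_i$ be the sum of the links owned by $i$, divided by $16B^{(1-\nu)/2}$.

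On $(*)$, the map from $x$ to the arguments of the links is $4$-Lipschitz. Also $|h'(t)-h'(t')|\le|t-t'|^\nu$, and $\sum_{j\le B}|t_j|^{2\nu}\le B^{1-\nu}\|t\|^{2\nu}$ for $t\in\R^B$. So every $f_i$ is $(1,\nu)$-smooth, and it is $1$-Lipschitz if $\nu=0$. Moreover $f^*=f(x^*)=0$.

When the queried component owns the first unrevealed link of its chain, the censored oracle reveals that link and its direction. It always answers using the revealed links only. On $\mathcal E$, every link after the first unrevealed one vanishes near the query point, so the answers are correct.

Consider the censored run. Call a link \emph{quick} if it is revealed within $n'/32$ queries to its group after its predecessor was revealed, or after the start if $j=1$. At that moment, its owner is uniform among at least $n'/2$ components, and the answers do not depend on this owner until it is queried. So a link is quick with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ fewer than $KT/4$ links are quick. At most $32G/n'\le64KN\le KT/4$ other links are revealed. In that case at least $K/2$ chains are unfinished.

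For an unfinished chain, $z_{kT}(\hat x)<\delta$ on $\mathcal E$. The arguments of its $T$ links then sum to at least $\Delta-\delta$. By Jensen's inequality, the links sum to at least $\frac T\kappa(\frac\Delta{2T})^\kappa$. Thus, with probability at least $1-\frac18-\frac18-\frac14=\frac12$, property $(*)$ holds and
\begin{equation}\label{lb2}
f(\hat x)-f^*\ge c\,\frac Kn\,B^{-(1-\nu)/2}\,\Delta^\kappa\,T^{-\nu}.
\end{equation}

\medskip\noindent\textbf{The $\ell_p$ ball.} Take $K=1$, $\Delta=T^{-1/p}$ and coordinate directions, which need $\mathcal O(G^6)$ coordinates. Then $(*)$ always holds, with $x^*=\Delta\sum_ja_{1j}$. The right side of (\ref{lb2}) is at least $c\,n^{-1}\min\{1,n/N\}^{(1-\nu)/2}N^{-\rho}$. Together with (\ref{lb1}), this proves the first claim.

\medskip\noindent\textbf{The Euclidean ball.} Let $c_2$ be a large absolute constant. Take $K=\lfloor d/(c_2T^3\ln(2G))\rfloor$, which is at least $1$ if $c_1$ is large, and $\Delta=\frac12(KT)^{-1/2}$. Let the directions be uniform on $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the sum in (\ref{hide}) is at most
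\[
2KT\,e^{-d\delta^2/2}\le2G\,(2G)^{-c_2/288},
\]
so (\ref{hide}) holds. If $d/(KT)$ exceeds an absolute constant, all singular values of this $KT\times d$ matrix lie in $[1/2,2]$ with probability at least $7/8$ \citep[Theorem 4.6.1]{vershynin}. The least-norm solution of the equations in $(*)$ then has norm at most $2\Delta\sqrt{KT}=1$, so $(*)$ holds. Finally, $d\le n$ gives $B=1$. For $\nu=0$, the right side of (\ref{lb2}) is $c\sqrt{K/T}/n$, which proves the second claim.

\medskip\noindent\textbf{The term $n$.} Let one uniformly random component be $\pm2n\epsilon\,x_1$, with a uniformly random sign, and let all others be zero. With fewer than $n/4$ queries, this component is missed with probability more than $3/4$. In that case the output is independent of the sign. Hence the error is at least $2\epsilon$ with probability more than $3/8>1/3$. \qed

\section{Auxiliary Lemmas}
\begin{lemma}[Control variates]\label{lem:self}
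Let $h$ be convex and $(L,\nu)$-smooth, and let $l\le h$ be affine. If $(h-l)(x)\le\tau$ with $\tau>0$, then $\|\nabla h(x)-\nabla l\|\le2L^{1/\kappa}\tau^{\nu/\kappa}$.
\end{lemma}
\begin{proof}
Assume that $g=\nabla h(x)-\nabla l$ is nonzero. For every $t>0$,
\[
0\le(h-l)(x-tg/\|g\|)\le\tau-t\|g\|+Lt^\kappa .
\]
Choose $t=(\tau/L)^{1/\kappa}$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:measure}
Let $V\ge2$, and let $F$ be measurable with values in $[0,\Lambda]$.
\begin{itemize}
\item If $u$ is a standard Gaussian vector and $\|v\|\le1/(2V)$, then
\[
\tfrac12\E F(u)-\Lambda e^{-V}\le\E F(u+v)\le2\,\E F(u)+2\Lambda e^{-V}.
\]
\item If $\omega$ has density proportional to $e^{40V\omega}$ on $[\frac1{40},\frac1{20}]$ and $0\le t\le1/(80V)$, then
\[
\E F(\omega+t)\ge\tfrac12\E F(\omega)-\Lambda e^{-V}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We have $\E F(u+v)=\E[F(u)\exp(\langle u,v\rangle-\|v\|^2/2)]$. The exponential factor is at least $e^{-5/8}>1/2$ unless $\langle u,v\rangle<-1/2$. That event has probability at most $e^{-V^2/2}\le e^{-V}$. This gives the lower bound. The upper bound follows by applying it to $F(\cdot+v)$ and $-v$.

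For the second claim, a change of variables gives
\[
\E F(\omega+t)\ge e^{-1/2}\,\E\big[F(\omega)\mathbf 1\{\omega\ge\tfrac1{40}+t\}\big].
\]
The excluded event has probability at most $(e^{1/2}-1)/(e^V-1)\le e^{-V}$.
\end{proof}

\end{document}
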